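\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ew}{\mathcal{E}}
\newcommand{\dt}{d_{\mathrm{tail}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf\Large Tail probabilities of Hoeffding's statistic under a change of cycle type with applications to the Ewens distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the tail probabilities of $Y=\sum_i a_{i,\pi(i)}$ can move when the cycle type of the random permutation $\pi$ is changed and the real matrix is arbitrary. Consider two conjugacy classes with $m$ moved points whose cycle counts first differ at a fixed length $k\ge2$, and let $\delta_j$ be the difference between their numbers of $j$-cycles. If a fixed positive fraction of the moved points lie outside $2$-cycles, the worst-case Kolmogorov distance has exact order $|\delta_k|m^{-k/2}+|\delta_{k+1}|m^{-(k+1)/2}$. If half of the moved points lie on cycles of length at least $2k+2$ and the $\delta_j$ are bounded, the tail probabilities agree within a factor $1+o(1)$ as long as they are much larger than $m^{-k}(\log m)^{2k}$, and the power of $m$ is optimal. For the Ewens distribution with fixed $\theta$, conditioned on a fixed number of fixed points, tails much larger than $n^{-2}(\log n)^4$ are therefore asymptotically independent of $\theta$. Without conditioning, threshold tests on $n/(\log n)^2$ Hoeffding statistics asymptotically separate two fixed values of $\theta$ no better than the number of fixed points does.
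\end{abstract}

\section{Introduction}\label{intro}

For a real $n\times n$ matrix $A$ and a random element $\pi$ of the symmetric group $\mathcal S_n$, Hoeffding's statistic is
\[
Y=Y_A=\sum_{i=1}^n a_{i,\pi(i)}.
\]
For uniform $\pi$, its asymptotic normality goes back to \cite{Hoe51}. A Berry--Esseen bound is due to \cite{Bol84}, a concentration inequality to \cite{Cha07}, and a moderate deviation theorem to \cite{CFS13}.

Stein's method has carried some of this theory to other distributions that are constant on cycle type, for symmetric $A$. \cite{Gol05} and \cite{GI14} obtained normal approximation and concentration when there are no fixed points. \cite{Wir17,Wir22} treated the Ewens distribution by means of approximate zero bias couplings. The motivation given in \cite{Wir22} is to learn how sensitive the tails of $Y$ are to the distribution of $\pi$.

These papers estimate the law of $Y$ under each distribution separately, in terms of its variance and the largest entry of $A$. Here we measure the sensitivity itself. \emph{By how much can $P(Y_A\ge t)$ change, for the worst $A$ and $t$, when the cycle structure of $\pi$ is changed?} Normal approximation cannot answer this, since $Y_A$ need not be close to normal. Moreover, for generic $A$ the value of $Y_A$ determines $\pi$, so its laws on two different classes are mutually singular.

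We write $c_j(\lambda)$ for the number of $j$-cycles in a cycle type $\lambda$, and $P_\lambda$ for the uniform distribution on that class. Let
\[
N(\lambda)=n-c_1(\lambda)-2c_2(\lambda)
\]
be the number of points on cycles of length at least three. Call $f:\R^s\to\{0,1\}$ a \emph{threshold test} if, for some $t_1,\dots,t_s$, the value $f(y)$ depends only on the indicators $\one\{y_\alpha\le t_\alpha\}$, $1\le\alpha\le s$. For distributions $P,Q$ on $\mathcal S_n$ put
\begin{align*}
d_s(P,Q)&=\sup_{f,A_1,\dots,A_s}\big|\E_Pf(Y_{A_1},\dots,Y_{A_s})-\E_Qf(Y_{A_1},\dots,Y_{A_s})\big|,\\
\dt(P,Q)&=\sup_{A,t}\Big|\sqrt{P(Y_A\ge t)}-\sqrt{Q(Y_A\ge t)}\Big|,
\end{align*}
where $f$ ranges over threshold tests. Thus $d_1$ is the worst-case Kolmogorov distance. The distance $\dt$ controls relative errors: two tail probabilities have ratio $1+o(1)$ once one of them is much larger than $\dt^2$. Both distances satisfy the triangle inequality, and $\dt\le\sqrt{d_1}$. We abbreviate $d_s(P_\lambda,P_\mu)$ to $d_s(\lambda,\mu)$, and likewise for $\dt$.

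If $c_1(\lambda)\ne c_1(\mu)$, the identity matrix gives $d_1(\lambda,\mu)=1$. In the two main theorems we therefore assume $c_1(\lambda)=c_1(\mu)$, and set
\[
m=n-c_1(\lambda),\qquad \delta_j=c_j(\lambda)-c_j(\mu),\qquad N=\min\{N(\lambda),N(\mu)\}.
\]
The letter $C$ denotes absolute constants that may change from line to line, and $C_k$ denotes constants depending only on $k$.

\begin{theorem}\label{main1}
Let $\lambda,\mu$ be cycle types in $\mathcal S_n$ with $c_1(\lambda)=c_1(\mu)$ and $N>0$.
\begin{enumerate}[label=(\alph*)]
\item For every $s\ge1$,
\begin{equation}\label{upper}
d_s(\lambda,\mu)\le\sum_{j\ge2}|\delta_j|\min_{2\le r\le j}\left(\frac{Cr^2s\log(4s)}{N}\right)^{r/2}.
\end{equation}
\item Suppose that $\lambda\ne\mu$ and $N\ge\gamma m$ with $\gamma>0$. Let $k$ be the least index with $\delta_k\ne0$. Then, up to factors depending only on $k$ and $\gamma$,
\begin{equation}\label{order}
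d_1(\lambda,\mu)\asymp\frac{|\delta_k|}{m^{k/2}}+\frac{|\delta_{k+1}|}{m^{(k+1)/2}}.
\end{equation}
\end{enumerate}
\end{theorem}

For bounded $\delta_j$, this compares tail probabilities down to the level $m^{-k/2}$. The second theorem reaches the square of that level, up to logarithms.

\begin{theorem}\label{main2}
Let $k\ge2$ and $m\ge2$, and suppose that $\delta_j=0$ for all $j<k$. Suppose also that in each of $\lambda$ and $\mu$ at least $m/2$ points lie on cycles of length at least $2k+2$. Then
\begin{equation}\label{tail}
\dt(\lambda,\mu)\le C_k\,J\left(\frac{\log m}{\sqrt m}\right)^k,\qquad\text{where}\quad J=1+\sum_{j=k}^{2k+1}|\delta_j|.
\end{equation}
In particular, for fixed $k$, we have $P_\lambda(Y_A\ge t)/P_\mu(Y_A\ge t)\to1$ along any sequence of such classes, matrices and thresholds for which $P_\mu(Y_A\ge t)\gg J^2m^{-k}(\log m)^{2k}$.
\end{theorem}

\begin{remark}
\begin{enumerate}
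\item The Kolmogorov bounds of \cite{Gol05} and \cite{Wir17} have the order of the largest centered entry divided by the standard deviation. This is $n^{-1/2}$ for typical matrices, and need not be small in general. The results above require neither symmetry nor any control of the entries.
\item The closest comparisons between classes in the literature concern moments and Gaussian limits. By \cite{HR22}, the moments of $Y$ of order less than $k$ depend only on $n,c_1,\dots,c_{k-1}$; see also \cite{CL23}. Gaussian limits of pattern counts are governed by $c_1$ and $c_2$; see \cite{Dub24} and the references there. Such results do not give a rate that is uniform in $A$, or a relative error in the tails.
\item Bounds free of moment assumptions are classical for independent sums \citep{AZ88}. For uniform permutations, recent work gives anti-concentration estimates \citep{Roo23,Do25,BBDV26}, which bound first differences of a distribution function. Our proofs need differences of every order, taken along dependent increments.
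\item The level $m^{-k}$ in Theorem \ref{main2} cannot be lowered by a power of $m$; see Section \ref{ex2}. We do not know the best logarithmic factors in \eqref{upper} and \eqref{tail}.
\end{enumerate}
\end{remark}

Section \ref{app} applies the two theorems to the Ewens distribution. Section \ref{examples} gives examples on sharpness, including the lower bound in \eqref{order}. The upper bounds are proved in Section \ref{proofs}.

\section{Hoeffding's statistic under the Ewens measure}\label{app}

The Ewens distribution $\Ew_\theta$ with $\theta>0$ \citep{Ewe72} gives $\pi$ a probability proportional to $\theta^{\#(\pi)}$, where $\#(\pi)$ is the number of cycles. We write $P_\theta$ for its probabilities, so that $P_1$ is uniform. For $m\in\{0,2,3,\dots,n\}$, let $p_m(\theta)=P_\theta(c_1=n-m)$, and let $\Ew_{\theta,m}$ be $\Ew_\theta$ conditioned on $c_1=n-m$. Let $\Ew_{0,m}$ be uniform on the permutations consisting of one $m$-cycle and $n-m$ fixed points, with $\Ew_{0,0}$ the point mass at the identity.

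\begin{theorem}\label{ewens}
Let $\theta,\theta'>0$.
\begin{enumerate}[label=(\alph*)]
\item For $4\le m\le n$,
\begin{gather}
\frac{\theta}{16(m+3\theta)}\le d_1(\Ew_{\theta,m},\Ew_{0,m})\le\frac{C\theta}{m},\label{ew1}\\
\dt(\Ew_{\theta,m},\Ew_{0,m})\le C(1+\theta)\frac{(\log m)^2}{m}.\label{ew2}
\end{gather}
\item Let $T=\frac12\sum_m|p_m(\theta)-p_m(\theta')|$ be the total variation distance between the two laws of $c_1$. For $n\ge8$ and $1\le s\le n/(\log n)^2$,
\[
T\le d_s(\Ew_\theta,\Ew_{\theta'})\le T+C(\theta+\theta')\frac{s\log(4s)}{n}.
\]
\item If $\theta\le1$ and $n\ge8$, then for every $A$ and $t$,
\begin{equation}\label{transfer}
P_\theta(Y_A\ge t)\le4P_1(Y_A\ge t)+\frac{C(\log n)^4}{n^2}.
\end{equation}
\end{enumerate}
\end{theorem}

The distance in \eqref{ew1} has exact order $\min\{1,\theta/m\}$, uniformly in all parameters. By \eqref{ew2} and the triangle inequality, for fixed $\theta$ and $j$,
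\begin{equation}\label{ratio}
\frac{P_\theta(Y_A\ge t\mid c_1=j)}{P_1(Y_A\ge t\mid c_1=j)}\to1
\quad\text{whenever}\quad P_1(Y_A\ge t\mid c_1=j)\gg\frac{(\log n)^4}{n^2}.
\end{equation}
For fixed $\theta\ne\theta'$, part (b) shows that $d_s(\Ew_\theta,\Ew_{\theta'})$ tends to the total variation distance between Poisson$(\theta)$ and Poisson$(\theta')$ throughout the stated range of $s$. By contrast, the total variation distance between $\Ew_\theta$ and $\Ew_{\theta'}$ tends to one, because $\#(\pi)/\log n\to\theta$ in probability; see \cite{ABT03} for these limit laws. Part (c) transfers any tail bound for uniform permutations to all $\theta\le1$, up to the additive term. It has no analogue for $\theta>1$; see Section \ref{ex3}.

The proof uses the following elementary facts about cycle counts.

\begin{lemma}\label{counts}
Under $\Ew_{\theta,m}$ with $m\ge4$,
\[
\E c_k\le\frac{2\theta}{k}\quad(2\le k\le m/2),\qquad \E c_2\ge\frac{\theta m}{2(m+3\theta)}.
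\]
If $m\ge20$, then also $\E(1+c_2+\dots+c_5)^2\le C(1+\theta)^2$. Finally, for $\theta\le\theta'$ the ratio $p_m(\theta)/p_m(\theta')$ is nondecreasing in $m\in\{0,2,3,\dots,n\}$.
\end{lemma}

\begin{proof}
Let $m!\,e_m$ be the sum of $\theta^{\#(\pi)}$ over the derangements of $m$ points, with $e_0=1$ and $e_1=0$. Splitting according to whether the last point lies on a $2$-cycle gives
\begin{equation}\label{rec}
me_m=(m-1)e_{m-1}+\theta e_{m-2}.
\end{equation}
Hence $me_m$ is nondecreasing, and $e_{m-k}\le2e_m$ for $k\le m/2$. Counting the possible cycles gives $\E c_k=\theta e_{m-k}/(ke_m)$. Likewise, the expected number of ordered pairs of distinct cycles of lengths $i,j\ge2$ is $\theta^2e_{m-i-j}/(ij\,e_m)$. The two upper bounds follow. For the lower bound, apply \eqref{rec} twice and use $e_{m-3}\le2e_{m-2}$ to get
\[
me_m=(m-2+\theta)e_{m-2}+\theta e_{m-3}\le(m+3\theta)e_{m-2}.
\]

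Next let $\kappa_m=\theta\,\partial_\theta\log e_m$, so that $\kappa_0=0$ and $\kappa_2=\kappa_3=1$. For $m\ge4$, \eqref{rec} makes $\kappa_m$ a convex combination of $\kappa_{m-1}$ and $\kappa_{m-2}+1$. By induction $0\le\kappa_m-\kappa_{m-1}\le1$ for $m\ge3$, and so $\kappa_m-m$ is nonincreasing. As $p_m(\theta)$ is proportional to $\theta^{n-m}e_m/(n-m)!$, the derivative $\theta\,\partial_\theta\log p_m(\theta)$ equals $\kappa_m-m$ plus a term free of $m$. Integrating from $\theta$ to $\theta'$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ewens}]
(a) Put $\omega=s\log(4s)/m$. We claim that every type $\lambda$ with $m$ moved points satisfies
\begin{equation}\label{onecycle}
d_s(P_\lambda,\Ew_{0,m})\le C\omega\sum_{2\le k\le\min(3,m/2)}c_k+C\omega^2\sum_{4\le k\le m/2}c_k.
\end{equation}
This is trivial if $\lambda$ is the $m$-cycle type or if $c_2\ge m/4$. Otherwise apply \eqref{upper} with $N\ge m/2$. At most two cycles longer than $m/2$ enter that sum, and each costs no more than a shortest nontrivial cycle of $\lambda$, whose length is at most $m/2$. Choosing $r=2$ or $r=4$ gives \eqref{onecycle}. Averaging over $\lambda$ with Lemma \ref{counts} yields
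\begin{equation}\label{ews}
d_s(\Ew_{\theta,m},\Ew_{0,m})\le C\theta\omega(1+\omega\log m).
\end{equation}
The case $s=1$ is the upper bound in \eqref{ew1}.

For the lower bound, let $A$ be antisymmetric with independent standard normal entries above the diagonal. For fixed $\pi$, the variable $Y_A$ is centered normal with variance $m-2c_2$. Let $\Phi$ be the standard normal distribution function. Since $(1-u)^{-1/2}\ge1+u/2$ and $\Phi'(3/2)>1/8$, the probability over $A$ that $Y_A\le\sqrt m$ is at least $\Phi(1)+c_2/(8m)$. For an $m$-cycle it equals $\Phi(1)$. Therefore $d_1\ge\E c_2/(8m)$, and Lemma \ref{counts} completes \eqref{ew1}.

For \eqref{ew2} we may assume $m\ge20$. With $J=1+c_2+\dots+c_5$, Theorem \ref{main2} for $k=2$ gives $\dt(P_\lambda,\Ew_{0,m})\le CJ(\log m)^2/m$. If its hypothesis on long cycles fails, then $J\ge m/10$ and the same bound is trivial. Fix $A$ and $t$, and let $q_\lambda$ and $q_0$ be the probabilities of $\{Y_A\ge t\}$ under $P_\lambda$ and $\Ew_{0,m}$. For $\lambda$ drawn from $\Ew_{\theta,m}$, the triangle inequality in $L^2$ gives
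\[
\big|\sqrt{\E q_\lambda}-\sqrt{q_0}\big|\le\|\sqrt{q_\lambda}-\sqrt{q_0}\|_2\le C\|J\|_2\frac{(\log m)^2}{m}.
\]
Now use Lemma \ref{counts}.

(b) By the monotonicity in Lemma \ref{counts}, the distance $T$ is attained on an event $\{c_1\le t\}$. Taking $A$ to be the identity gives the lower bound.

For the upper bound, let $\widetilde\Ew_\theta=\sum_mp_m(\theta)\Ew_{0,m}$. Then $d_s(\widetilde\Ew_\theta,\widetilde\Ew_{\theta'})\le T$. As $\E c_1=n\theta/(\theta+n-1)$ under $\Ew_\theta$, we have $P_\theta(c_1>n/2)\le4\theta/n$. For $m\ge n/2$ and $s$ in the stated range, $\omega\log m$ is bounded. Hence \eqref{ews} gives $d_s(\Ew_\theta,\widetilde\Ew_\theta)\le C\theta s\log(4s)/n$, and the same holds for $\theta'$.

(c) By Lemma \ref{counts}, $p_m(\theta)/p_m(1)\le p_n(\theta)/p_n(1)\le3$. Let $E=\{Y_A\ge t\}$. For $m\ge n/2$, apply \eqref{ew2} at $\theta$ and at $1$, and use $(x+y)^2\le\frac43x^2+4y^2$, to obtain
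\[
\Ew_{\theta,m}(E)\le\tfrac43\,\Ew_{1,m}(E)+C(\log n)^4/n^2.
\]
Sum this against $p_m(\theta)\le3p_m(1)$. The remaining values of $m$ contribute at most $3P_1(c_1>n/2)\le24/n^2$, because $\E c_1^2=2$ under $P_1$.
\end{proof}

\section{Examples}\label{examples}

\subsection{Random signs and the lower bound in Theorem \ref{main1}}\label{ex1}

Let $\xi_1,\dots,\xi_n$ be independent fair signs. Put $a_{u,v}=\xi_u\xi_v$ for $u\ne v$, and $a_{u,u}=0$. Along a $j$-cycle with $j\ge2$, the summands are fair signs conditioned to have product one, so their sum has characteristic function $\cos^jx+(\mathrm i\sin x)^j$. Different cycles contribute independently. Averaged over $\xi$, the characteristic function of $Y/\sqrt m$ under $P_\lambda$ is thus
\[
\varphi_\lambda(x)=\cos^m(x/\sqrt m)\prod_{j\ge2}(1+z^j)^{c_j(\lambda)},\qquad z=\mathrm i\tan(x/\sqrt m),
\]
for $|x|\le\sqrt m$. If $\psi$ is smooth with compact support and $g(y)=\int\psi(x)e^{\mathrm ixy}dx$, integration by parts gives
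\begin{equation}\label{test}
\Big|\int\psi\,(\varphi_\lambda-\varphi_\mu)\,dx\Big|\le\|g'\|_1\,d_1(\lambda,\mu).
\end{equation}

Let $b$ be the right side of \eqref{order}, so that $m^{-k/2}\le b\le1$. Suppose that, for some fixed $k$, there is a sequence of pairs with $d_1(\lambda,\mu)/b\to0$. We show that along a subsequence $(\varphi_\lambda-\varphi_\mu)/b$ converges locally uniformly to a nonzero continuous function. This contradicts \eqref{test}.

If $m$ is bounded along a subsequence, we may take $b$, $\varphi_\lambda$ and $\varphi_\mu$ to be the same for all its terms. The two functions differ, since $\varphi_\lambda/\varphi_\mu=1+\delta_kz^k+O(|z|^{k+1})$ near zero.

If $m\to\infty$, pass to a subsequence along which $b\to b_0$, $c_2(\mu)/m\to v$, and $\delta_jm^{-j/2}/b\to\beta_j$ for $j=k,k+1,k+2$. This is possible because $\sum_j|\delta_j|\le m$, and we have $|\beta_k|+|\beta_{k+1}|=1$. Locally uniformly in $x$,
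\[
\sum_j\delta_j\log(1+z^j)=b\,(R(x)+o(1)),\qquad R(x)=\sum_{j=k}^{k+2}\beta_j(\mathrm ix)^j,
\]
since the terms with $j\ge k+3$ total $O(m^{-(k+1)/2})=o(b)$. Also $\varphi_\mu(x)\to e^{-(1/2+v)x^2}$. The limit of $(\varphi_\lambda-\varphi_\mu)/b$ is this Gaussian factor times $(e^{b_0R}-1)/b_0$, read as $R$ if $b_0=0$. It is nonzero, which proves the lower bound in \eqref{order}.

\subsection{A prescribed cycle}\label{ex2}

Let $A$ have ones at $(1,2),(2,3),\dots,(k,1)$ and zeros elsewhere. Then $Y\ge k$ exactly when $(1\,2\cdots k)$ is a cycle of $\pi$, so
\[
P_\lambda(Y\ge k)=\frac{k\,c_k(\lambda)}{n(n-1)\cdots(n-k+1)}.
\]
For cycle lengths $(k,k,n-2k)$ and $(k,n-k)$ with $n$ large, these probabilities have order $n^{-k}$ and ratio two. Hence the level in Theorem \ref{main2} is optimal up to the logarithm.

Under $\Ew_{\theta,n}$ with fixed $\theta$, the proof of Lemma \ref{counts} shows that $\E c_2\to\theta/2$. The probability for $k=2$ is then asymptotic to $\theta/n^2$, so the level in \eqref{ratio} is optimal in the same sense.

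\subsection{The identity matrix}\label{ex3}

Here $Y=c_1$, which converges in law to Poisson$(\theta)$. For $\theta>1$, the ratio of the upper tails of Poisson$(\theta)$ and Poisson$(1)$ is unbounded. Thus \eqref{transfer} fails for every $\theta>1$, even if both constants may depend on $\theta$.

\subsection{Many statistics}

For each $i$, the difference $\pi(i)-\pi^{-1}(i)$ is a Hoeffding statistic, and two thresholds decide whether it vanishes. So $2n$ thresholds determine $c_1+2c_2$, and $n$ more determine $c_1$. Under $\Ew_\theta$, the pair $(c_1,c_2)$ converges to independent Poisson variables with means $\theta$ and $\theta/2$ \citep{ABT03}. This pair separates two values of $\theta$ strictly better than its first coordinate does. The conclusion $d_s-T\to0$ of Theorem \ref{ewens}(b), valid for $s\le n/(\log n)^2$, therefore fails at $s=3n$.

\section{Proofs of the main results}\label{proofs}

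We express the effect of merging two cycles of length at least $r$ as an $r$-th order difference, and bound that difference as a Fourier coefficient on a discrete cube. The $r$ increments are dependent. To separate them we use the following case of the inequality of \cite{Fin92}. If $f_1,\dots,f_r$ are nonnegative functions of a family of independent variables, and each variable is an argument of at most two of the functions, then
\begin{equation}\label{finner}
\E\prod_jf_j\le\prod_j\|f_j\|_2.
\end{equation}

\subsection{Two lemmas}

Part (i) below is the level-one inequality, which goes back to \cite{Tal96}. Applying such Fourier estimates to product sets is familiar from communication complexity \citep{Raz95}. What matters here is that each factor $I_\ell(h^j)$ depends on one group of increments only, and not on the test.

\begin{lemma}\label{cube}
To each $h=(h_1,\dots,h_M)\in(\R^s)^M$ and each integer $\ell\ge1$ one can assign $I_\ell(h)\in[0,1]$ with the following properties.
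\begin{enumerate}[label=(\roman*)]
\item The average of $I_\ell^2$ over all reorderings of $h$ is at most $2\ell s\log(4s)/M$.
\item Let $h^1,\dots,h^r\in(\R^s)^M$, let $\eta_{j,i}\in\{0,1\}$ be independent fair bits, and let $f$ be a threshold test. Put
\[
Z=f\Big(\sum_{j,i}\eta_{j,i}h^j_i\Big),\qquad \chi=\prod_{j=1}^r(1-2\eta_{j,1}).
\]
Then
\begin{align}
|\E Z\chi|&\le2\sqrt r\sum_{\ell\ge1}2^{-\ell}\prod_{j=1}^rI_\ell(h^j),\label{cube1}\\
|\E Z\chi|&\le\sqrt{\E Z}\,\prod_{j=1}^rI_\ell(h^j)+\sqrt r\,2^{-\ell}\qquad(\ell\ge1).\label{cube2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For independent fair bits $\eta_i$, let $S=\sum_i\eta_ih_i$ and $\varepsilon_i=1-2\eta_i$. Let $F_\alpha$ be the distribution function of the coordinate $S_\alpha$. With an independent uniform variable $V$ on $(0,1)$, set
\[
U_\alpha=(1-V)F_\alpha(S_\alpha-)+VF_\alpha(S_\alpha).
\]
Then $U_\alpha$ is uniform on $(0,1)$, and $S_\alpha$ is almost surely a nondecreasing function of $U_\alpha$. Put $L=(4s)^\ell$, let $\mathcal F_\ell$ be generated by $\lfloor LU_1\rfloor,\dots,\lfloor LU_s\rfloor$, and define
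\[
I_\ell(h)=\|\E[\varepsilon_1\mid\mathcal F_\ell]\|_2.
\]
A reordering that puts $h_i$ first replaces $\varepsilon_1$ by $\varepsilon_i$ in this formula.

(i) For an atom $E$ of $\mathcal F_\ell$, let $v=\E[\varepsilon\mid E]\in\R^M$. Jensen's inequality gives
\[
e^{|v|^2}\le\E[e^{v\cdot\varepsilon}\mid E]\le e^{|v|^2/2}/P(E),
\]
so $|v|^2\le2\log(1/P(E))$. There are at most $L^s$ atoms. Averaging over them gives $\sum_i\|\E[\varepsilon_i\mid\mathcal F_\ell]\|_2^2\le2s\log L$, which is (i).

(ii) Carry out the construction independently for each $h^j$, and let $\mathcal G_\ell$ be the join of the $r$ resulting $\sigma$-fields. These increase with $\ell$, and we take $\mathcal G_0$ to be trivial. By independence,
\begin{equation}\label{chi}
\|\E[\chi\mid\mathcal G_\ell]\|_2=\prod_jI_\ell(h^j).
\end{equation}

For fixed $\alpha$, the event $\{\sum_jS^j_\alpha\le t_\alpha\}$ says that the uniform point $(U^1_\alpha,\dots,U^r_\alpha)$ lies in a certain coordinatewise decreasing subset of $(0,1)^r$. Divide $(0,1)^r$ into $L^r$ equal open cubes, and call a cube mixed if it meets both this subset and its complement. Each line of cubes in the direction $(1,\dots,1)$ contains at most one mixed cube, and there are at most $rL^{r-1}$ such lines. So the mixed cubes have total volume at most $r/L$.

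It follows that $Z$ agrees with a $\mathcal G_\ell$-measurable indicator outside an event of probability at most $rs/L\le r4^{-\ell}$. Writing $Z_\ell=\E[Z\mid\mathcal G_\ell]$, we obtain
\[
\|Z-Z_\ell\|_2\le\sqrt r\,2^{-\ell},
\]
which also holds for $\ell=0$. Splitting $Z=Z_\ell+(Z-Z_\ell)$ and using \eqref{chi} proves \eqref{cube2}. Since $\E\chi=0$, we also have $\E Z\chi=\sum_{\ell\ge1}\E(Z_\ell-Z_{\ell-1})\chi$. Now \eqref{cube1} follows from \eqref{chi} and $\|Z_\ell-Z_{\ell-1}\|_2\le\|Z-Z_{\ell-1}\|_2$.
\end{proof}

The next lemma adapts \eqref{finner} to sampling without replacement. We write $[n]=\{1,\dots,n\}$.

\begin{lemma}\label{holder}
Let $\sigma$ be uniform on $\mathcal S_n$. Let $T_1,\dots,T_r\subset[n]$ have six elements each, with no point in more than two of them, and put $T=\bigcup T_j$. Let $B_1,\dots,B_r$ be disjoint subsets of $[n]\setminus T$, with union $B$, and assume $|T\cup B|\le n/2$. If $f_j\ge0$ depends only on the restriction of $\sigma$ to $T_j\cup B_j$, then
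\[
\E\prod_jf_j\le64^r\prod_j\|f_j\|_2.
\]
\end{lemma}

\begin{proof}
Extend $f_j$ by zero to labellings of $T_j\cup B_j$ that are not injective. Given $\sigma|_B$, each labelling of $T$ has probability at most $(2/n)^{|T|}$. At the cost of a factor $2^{|T|}\le64^r$, we may therefore replace the labels on $T$ by independent uniform ones. Then \eqref{finner} gives
\[
\E\Big[\prod_jf_j\Bigm|\sigma|_B\Big]\le64^r\prod_jH_j,\qquad H_j^2=\E\big[f_j^2\bigm|\sigma|_{B_j}\big].
\]
Here we used that, given $\sigma|_{B_j}$, each admissible labelling of $T_j$ has probability at least $n^{-6}$.

It remains to show that $\E\prod H_j\le\prod\|H_j\|_2$. This is the inequality of \cite{CLL06} in its version for blocks \citep{BCLM11}, and we recall their semigroup argument. We may assume $H_j>0$. Let $\mathcal Lu(\sigma)=\sum_\tau(u(\sigma\tau)-u(\sigma))$, summed over all transpositions, and put
\[
u_j=e^{t\mathcal L}H_j^2,\qquad \Psi=\prod_j\sqrt{u_j},\qquad R_{j,\tau}(\sigma)=\sqrt{u_j(\sigma\tau)/u_j(\sigma)}.
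\]
As $\mathcal L$ commutes with right translations, $u_j$ still depends only on $\sigma|_{B_j}$. For each $\tau$, at most two of the $R_{j,\tau}$ differ from one. By the arithmetic-geometric mean inequality,
\[
\frac{d}{dt}\E\Psi=\sum_\tau\E\Big[\Psi\sum_j\frac{R_{j,\tau}^2-1}{2}\Big]\ge\sum_\tau\E\Big[\Psi\Big(\prod_jR_{j,\tau}-1\Big)\Big]=\E\mathcal L\Psi=0.
\]
Comparing $t=0$ with $t\to\infty$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}

Regard $s$ matrices as one matrix with entries in $\R^s$. From now on $\sigma$ is uniform on $\mathcal S_n$, and for a permutation $\rho$ we write
\[
X_{u,v}=a_{\sigma(u),\sigma(v)},\qquad Y[\rho]=\sum_uX_{u,\rho(u)}.
\]
Thus $Y[\rho]$ is the statistic evaluated at $\sigma\rho\sigma^{-1}$, which is uniform on the class of $\rho$. Put
\[
\Delta(x,y;x',y')=X_{x,y'}+X_{y,x'}-X_{x,x'}-X_{y,y'}.
\]
Replacing $\rho$ by $\rho\circ(x\,y)$ adds $\Delta(x,y;\rho x,\rho y)$ to $Y[\rho]$, and the increments from disjoint transpositions add.

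\begin{lemma}\label{merge}
Let $r\ge2$ and $N=N(\lambda)>0$. If $\mu$ arises from $\lambda$ by merging two cycles, each of length at least $r$, then
\[
d_s(\lambda,\mu)\le\big(Cr^2s\log(4s)/N\big)^{r/2}.
\]
\end{lemma}

\begin{proof}
We may assume $N\ge100r^2$. Fix the matrices, a threshold test $f$, and a permutation $\rho$ of type $\lambda$.

\emph{Step 1: an alternating sum.} Choose $x_1$ on one of the two cycles and $y_1$ on the other. For $j\in[r]$ let $x_{j+1}=\rho x_j$ and $y_{j+1}=\rho y_j$. The transpositions $\tau_j=(x_j\,y_j)$, $j\in[r]$, are disjoint. For $S\subset[r]$ put $\rho_S=\rho\prod_{j\in S}\tau_j$, so that
\[
Y[\rho_S]=Y[\rho]+\sum_{j\in S}\Delta_j,\qquad\Delta_j=\Delta(x_j,y_j;x_{j+1},y_{j+1}).
\]
For $j<r$ we have $\tau_{j+1}\rho=\rho\tau_j$, and hence $\tau_{j+1}\rho_S\tau_{j+1}=\rho_{S\triangle\{j,j+1\}}$. The type of $\rho_S$ therefore depends only on the parity of $|S|$. It is $\lambda$ for even $|S|$. For odd $|S|$ it is the type of $\rho\tau_1$, namely $\mu$. Consequently
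\begin{equation}\label{alt}
2^{r-1}\big(\E_\lambda f(Y)-\E_\mu f(Y)\big)=\sum_{S\subset[r]}(-1)^{|S|}\E f(Y[\rho_S]).
\end{equation}

\emph{Step 2: smoothing by conjugations.} Here we use many disjoint copies of the move behind the exchangeable pairs of \cite{Gol05} and \cite{Wir17}. For a tuple $w=(p,u,q,p',u',q')$ of distinct points, define
\[
D(w)=\Delta(p,p';u,u')+\Delta(u,u';q,q').
\]
If a permutation maps $p\mapsto u\mapsto q$ and $p'\mapsto u'\mapsto q'$, then exchanging the labels $\sigma(u)$ and $\sigma(u')$ adds $D(w)$ to its statistic.

A cycle of length $k\ge3$ contains $\lfloor k/3\rfloor\ge k/5$ disjoint triples of consecutive points. After discarding the triples that meet some $x_j$ or $y_j$, $j\le r+1$, we retain at least $N/5-2r-2\ge N/10$ of them. Let $M=\lfloor N/(20r)\rfloor\ge N/(40r)$. Pair up $2r(M-1)$ of the triples to form tuples $w_{j,i}$, for $j\in[r]$ and $2\le i\le M$. Reserve $r$ further triples $(z_j,q_j,q_j')$, $j\in[r]$.

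The label exchange at $w_{j,i}$ preserves the law of $\sigma$ and adds $D(w_{j,i})$ to every $Y[\rho_S]$. It changes none of the other $D(w_{j',i'})$. Perform these exchanges according to independent fair bits $\eta_{j,i}$, and put
\[
G(y)=\E_\eta f\Big(y+\sum_{j=1}^r\sum_{i=2}^M\eta_{j,i}D(w_{j,i})\Big),\qquad\nabla_hG(y)=G(y)-G(y+h).
\]
Then $\E f(Y[\rho_S])=\E G(Y[\rho_S])$, and \eqref{alt} gives
\begin{equation}\label{diff}
2^{r-1}\big|\E_\lambda f(Y)-\E_\mu f(Y)\big|\le\E\|\nabla_{\Delta_1}\cdots\nabla_{\Delta_r}G\|_\infty.
\end{equation}

\emph{Step 3: exchangeable increments.} Direct cancellation shows that
\[
\Delta_j=D(x_j,x_{j+1},q_j,z_j,y_{j+1},q_j')-D(y_j,x_{j+1},q_j,z_j,y_{j+1},q_j').
\]
Each of these tuples has six distinct entries, because neither of the two cycles is a fixed point. The operators $\nabla_h$ commute, and
\[
\nabla_{h-h'}G(y)=(\nabla_hG-\nabla_{h'}G)(y-h').
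\]
Hence the right side of \eqref{diff} is at most a sum of $2^r$ terms
\begin{equation}\label{term}
\E\|\nabla_{D(w_{1,1})}\cdots\nabla_{D(w_{r,1})}G\|_\infty,
\end{equation}
where $w_{j,1}$ is one of the two tuples displayed for $\Delta_j$.

Fix such a choice and let $h^j=(D(w_{j,1}),\dots,D(w_{j,M}))$. For each $j$ these $M$ tuples are disjoint, so $h^j$ is exchangeable. Lemma \ref{cube}(i) gives $\E I_\ell(h^j)^2\le2\ell s\log(4s)/M$.

Let $T_j$ be the set of entries of $w_{j,1}$, and $B_j$ the set of entries of $w_{j,2},\dots,w_{j,M}$. No point lies in more than two $T_j$, and at most $6rM\le n/2$ points are used. So Lemma \ref{holder} applies to $f_j=I_\ell(h^j)$.

At a point $y$, the difference in \eqref{term} equals $2^r\E_\eta Z\chi$ for the threshold test $f(y+\cdot)$. By \eqref{cube1} and Lemma \ref{holder}, the term \eqref{term} is at most
\[
2^{r+1}\sqrt r\,64^r\sum_{\ell\ge1}2^{-\ell}\left(\frac{2\ell s\log(4s)}{M}\right)^{r/2}.
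\]
Since $\sum_\ell2^{-\ell}\ell^{r/2}\le(Cr)^{r/2}$ and $M\ge N/(40r)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
(a) For each $j$, set aside $\min\{c_j(\lambda),c_j(\mu)\}$ cycles of length $j$ in both types. Merge the remaining cycles of $\lambda$, one at a time, into the longest of them, and do the same in $\mu$. Both procedures end at the same type, and $N(\cdot)$ never decreases along the way. When a $j$-cycle is absorbed, Lemma \ref{merge} applies with any $2\le r\le j$. Summing gives \eqref{upper}.

(b) In \eqref{upper} take $s=1$ and $r=\min\{j,k+2\}$. As $\sum_j|\delta_j|\le m$, the terms with $j\ge k+2$ contribute $O(m^{-k/2})$, which is $O(|\delta_k|m^{-k/2})$. This is the upper bound, and the lower bound was proved in Section \ref{ex1}.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}

The supremum in \eqref{diff} forgets the size of the tail. To retain it we use a second cube, on which the cycle type is allowed to vary. Theorem \ref{main1} shows that variation among long cycles is harmless.

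\begin{lemma}\label{absorb}
Let $r\ge2$ and $K\ge r+2$. If $\lambda$ arises from $\mu$ by splitting a $K$-cycle into cycles of lengths $r$ and $K-r$, then
\[
\dt(\lambda,\mu)\le C_r\left(\frac{\log K}{\sqrt K}\right)^r.
\]
\end{lemma}

\begin{proof}
Here $s=1$, implied constants depend on $r$, and we may assume that $K$ is large in terms of $r$. Replacing $A$ by $-A$, it suffices to compare $p_\lambda=P_\lambda(Y\le t)$ and $p_\mu=P_\mu(Y\le t)$. Let $p=\max\{p_\lambda,p_\mu\}$.

\emph{Step 1: arrows.} Fix $\rho$ of type $\mu$, and let $v=\lfloor K/(r(2r+3))\rfloor$. On the $K$-cycle mark $rv$ \emph{sites}, so that consecutive sites are separated by an arc of at least $2r+2$ unmarked points. Divide the sites into sets $V_1,\dots,V_r$ of size $v$, with indices read modulo $r$.

An \emph{arrow} is a pair $a=(x,y)\in V_j\times V_{j+1}$, with tail $x$ and head $y$. Associate with it the transposition $(x\ \rho^{-1}y)$ and the increment $g(a)=\Delta(x,\rho^{-1}y;\rho x,y)$. If a set $H$ of arrows has distinct tails and distinct heads, its transpositions are disjoint. Multiplying $\rho$ on the right by all of them gives a permutation $\rho_H$ that maps each tail to its head, and
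\[
Y[\rho_H]=Y[\rho]+\sum_{a\in H}g(a).
\]

Each unmarked arc remains a path of $\rho_H$. Hence a cycle of $\rho_H$ inside the old $K$-cycle either has length at least $2r+2$ or is a directed cycle of $H$. By \eqref{upper}, merging all cycles of the first kind costs $O(K\cdot K^{-(r+1)})$ in $d_1$. Therefore
\begin{equation}\label{types}
P_\sigma(Y[\rho_H]\le t)=O(K^{-r})+
\begin{cases}
p_\mu&\text{if $H$ has no directed cycle},\\
p_\lambda&\text{if $H$ has exactly one, of length $r$}.
\end{cases}
\end{equation}
Call $H$ \emph{good} if one of these two cases holds. Subsets of good sets are good.

\emph{Step 2: planting a cycle.} Let $M=\lfloor v/4\rfloor$. Independently for each $j$, and independently of $\sigma$, choose a uniform sequence of arrows $a_{j,1},\dots,a_{j,M}$ from $V_j$ to $V_{j+1}$ with distinct tails and distinct heads. Let $B=(a_{j,i})_{j\in[r],\,i\ge2}$, and let $\Omega$ be the event that $B$ has no directed cycle.

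One can generate the arrows of $B$ by restricting independent uniform bijections $V_j\to V_{j+1}$ to independent uniform sets of $M-1$ tails. The composition of the bijections has on average $1/k$ cycles of length $k$, and each survives the restriction with probability at most $(M/v)^{rk}\le16^{-k}$. Thus $P(\Omega)\ge1/2$.

Let $W_j$ be the set of sites in $V_j$ not touched by $B$, so that $|W_j|\ge v/2$. Fix $\sigma$ and $B$, and consider any admissible values $a=(a_1,\dots,a_r)$ of the first arrows $(a_{1,1},\dots,a_{r,1})$. Apply Lemma \ref{cube} with
\[
h^j_i=g(a_{j,i}),\qquad f(y)=\one\{Y[\rho]+y\le t\},\qquad \ell=\lceil r\log_2K\rceil.
\]
Write $q(a)=\E_\eta Z$, $\Gamma(a)=\E_\eta Z\chi$ and $I^{(j)}(a_j)=I_\ell(h^j)$.

Given $B$, choose $x_j\in W_j$ independently and uniformly, and let $a_j^*=(x_j,x_{j+1})$. These arrows form a directed $r$-cycle that shares no site with $B$. On $\Omega$, the arrows selected by $\eta$ contain a directed cycle exactly when all the $a_j^*$ are selected. So \eqref{types} gives
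\[
\E_\sigma\Gamma(a^*)=(-1/2)^r(p_\lambda-p_\mu)+O(K^{-r})\qquad\text{on }\Omega.
\]
Together with \eqref{cube2} and $P(\Omega)\ge1/2$, this yields
\begin{equation}\label{plant}
|p_\lambda-p_\mu|\le C_r\,\E\Big[\one_\Omega\sqrt{q(a^*)}\prod_jI^{(j)}(a_j^*)\Big]+C_rK^{-r}.
\end{equation}

\emph{Step 3: decoupling the planted arrows.} Keep $\sigma$ and $B$ fixed. Let $\nu_j$ be the measure on $W_j\times W_{j+1}$ with density $(I^{(j)})^2$ relative to the uniform distribution. Its mass is at most one. Put
\[
F_j(a_j)=\nu_j\{a':g(a')\le g(a_j)\},\qquad Q=\int q\,d\nu_1\cdots d\nu_r,\qquad\zeta=K^{-2r}.
\]
The quantity $q(a)$ is a nonincreasing function of each of $g(a_1),\dots,g(a_r)$. Hence $q(a)\prod_jF_j(a_j)\le Q$, and so
\[
q(a)\prod_j(F_j(a_j)+\zeta)\le Q+2^r\zeta.
\]
Since $\nu_j\{F_j\le u\}\le u$ for all $u\ge0$, we also have
\[
\int\frac{d\nu_j}{F_j+\zeta}\le\int_0^1\frac{du}{u+\zeta}\le C_r\log K.
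\]
Each $x_j$ occurs in exactly two planted arrows. Applying \eqref{finner} to the functions $I^{(j)}(F_j+\zeta)^{-1/2}$, we find
\begin{equation}\label{decouple}
\E_x\Big[\sqrt{q(a^*)}\prod_jI^{(j)}(a_j^*)\Big]\le C_r(\log K)^{r/2}\sqrt{Q+\zeta}.
\end{equation}

\emph{Step 4: symmetrization.} Return to the first arrows $a_{j,1}$ chosen in Step 2. Given $B$ they are independent, and $a_{j,1}$ is uniform on a set of at most $v^2$ arrows. That set contains $W_j\times W_{j+1}$, which has at least $v^2/4$ elements. Let $\Omega'$ be the event that the set of all $rM$ arrows is good. If $\Omega$ holds and $a_{j,1}\in W_j\times W_{j+1}$ for every $j$, then $\Omega'$ holds. Therefore
\[
\E[\one_\Omega Q]\le4^r\,\E\Big[\one_{\Omega'}\,q\prod_jI_\ell(h^j)^2\Big].
\]
Reordering the arrows within each of the $r$ sequences preserves their joint law, the event $\Omega'$ and the value of $q$. Average over these reorderings with Lemma \ref{cube}(i), and then use \eqref{types}, to get
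\begin{equation}\label{symm}
\E[\one_\Omega Q]\le C_r\Big(\frac{\ell}{M}\Big)^r\E[\one_{\Omega'}q]\le C_r\Big(\frac{\log K}{K}\Big)^r(p+K^{-r}).
\end{equation}

Combining \eqref{plant}, \eqref{decouple} and \eqref{symm} with Jensen's inequality gives
\[
|p_\lambda-p_\mu|\le C_r(\log K)^rK^{-r/2}\sqrt{p+K^{-r}}.
\]
If $p\ge K^{-r}$, the lemma follows from $|\sqrt{p_\lambda}-\sqrt{p_\mu}|\le|p_\lambda-p_\mu|/\sqrt p$. Otherwise $|\sqrt{p_\lambda}-\sqrt{p_\mu}|\le\sqrt p\le K^{-r/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
In each of $\lambda$ and $\mu$, merge all cycles of length at least $2k+2$ into a single cycle, whose length is then at least $m/2$. By \eqref{upper} with $r=2k+2$, this costs at most $C_km^{-k}$ in $d_1$, and hence at most $C_km^{-k/2}$ in $\dt$.

Next, for each $k\le j\le2k+1$, absorb $|\delta_j|$ cycles of length $j$ into the long cycle, in whichever type has more of them. By Lemma \ref{absorb} with $r=j$ and $m/2\le K\le m$, each absorption costs at most $C_k(\log m/\sqrt m)^k$. After these $J-1$ steps the two types coincide, and the triangle inequality gives \eqref{tail}. The statement on ratios follows on dividing by $\sqrt{P_\mu(Y_A\ge t)}$.
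\end{proof}

\end{document}
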